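\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PS}{\ensuremath{\mathsf{PS}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Bounded-Round Assignment Protocols with Ordinal Efficiency and Uniform
Dominance against $n-1$ Corruptions\\ Exist Exactly for Prime $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
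We consider $n$ players who assign $n$ items among themselves over a broadcast
channel, with ideal commitments but no trusted source of randomness. A protocol
achieves uniform dominance if each honest player does at least as well as with a
uniformly random item, even when the other $n-1$ players are corrupted. Chan, Wen,
Xie and Xue achieved this together with stability (ex-post efficiency), using a
modification of the probabilistic serial (PS) mechanism. We show that stability can
be strengthened to ordinal efficiency, in a bounded number of rounds, if and only if
$n$ is prime.

For composite $n$, we give a preference profile on which every ordinally efficient
$r$-round protocol misses uniform dominance by at least $n^{-(r+5)}$, already against
an efficient fail-stop adversary. For prime $n$, we show that the PS matrix itself can
be realized with perfect uniform dominance against a Byzantine adversary. The number
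of rounds depends only on $n$, but our bound on it is not explicit. Finally, for every
$n$, the PS matrix can be realized in $O(n^4\log(1/\eps))$ rounds with uniform
dominance up to an additive error $\eps$. Hence, for each fixed composite $n$, the
optimal error in $r$ rounds is $2^{-\Theta(r)}$.

\medskip
\noindent\textbf{keywords:} Ordinal assignment problem, Probabilistic serial,
Distributed protocols, Game-theoretic security
\end{abstract}

\section{Introduction}

In the \emph{ordinal assignment problem}, each of $n$ players ranks $n$ items, and a
mechanism chooses a random matching between players and items. Two levels of
efficiency are standard.
\begin{itemize}
\item \emph{Stability} asks that the realized matching admit no trade that benefits
all the traders.
\item \emph{Ordinal efficiency} asks the same of the probability shares, before the
lottery is drawn. This is the stronger property, and the probabilistic serial (\PS)
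mechanism of Bogomolnaia and Moulin~\cite{BM01} was designed to have it.
\end{itemize}

\head{Protocols without a Trusted Authority.} Chan, Wen, Xie and Xue~\cite{CWXX23}
studied what happens when the players must draw the lottery themselves. Efficiency is
then a property of the honest execution. Security describes what an honest player
still receives when corrupted players deviate, either by aborting (\emph{fail-stop})
or arbitrarily (\emph{Byzantine}).

\head{Two Notions of Security.} The first notion in~\cite{CWXX23} is \emph{maximin
security}: deviations never make an honest player worse off than in the honest
execution. They showed that \PS\ has no such protocol with a bounded number of rounds.
The second notion is \emph{uniform dominance}: for every $k$, an honest player receives
one of its top $k$ items with probability at least $k/n$. For this notion they replaced
\PS\ by a new mechanism, $\mathsf{OnlinePSVar}$, and proved that it achieves stability,
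strong equal treatment, and uniform dominance against $n-1$ Byzantine players
\cite[Theorem~1.3]{CWXX23}.

The \PS\ lottery dominates a uniformly random item, and the impossibility result for
maximin security does not apply to uniform dominance. So it is not clear that \PS\ had
to be replaced. We ask whether ordinal efficiency is compatible with uniform dominance,
and find that the answer depends on the factorization of $n$.

\subsection{Technical Challenges}

\head{Aborting Frees an Item.} The impossibility proof in~\cite{CWXX23} extracts a fair
coin from a protocol and applies Cleve's theorem~\cite{Cle86}, which gives a bias of
$\Omega(1/r)$ in $r$ rounds. Uniform dominance leaves more room: a player who aborts
forfeits its share, and this share can compensate the others. The error can in fact be
made exponentially small in $r$, so no reduction that preserves Cleve's bound is
available. The difficulty lies in the last moment of uncertainty. If two possible
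outcomes differ in too many winners, then one forfeited item cannot satisfy the winners
of both.

\head{Tight Constraints.} A slightly biased sampler suffices wherever \PS\ gives a player
strictly more than $k/n$ on its top $k$ items. Equality occurs when the \PS\ consumption
process finishes those $k$ items at time exactly $k/n$, and then no bias can be
tolerated. This is where primality enters. For prime $n$, a denominator divisible by $n$
can arise only after all $n$ players have shared one item. Passing this item around
connects all the possible outcomes by two-player exchanges, and each exchange can be
decided by a duel. The main work is to turn this connectivity into a protocol that
always ends within a fixed number of rounds.

\subsection{Our Contributions}

Throughout, players use independent private randomness and a synchronous broadcast
channel, and there is no trusted setup. As in~\cite{CWXX23}, the adversary is rushing
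and the protocols use an ideal commitment scheme. A protocol has \emph{error} $\eps$ if
an honest player always receives one of its top $k$ items with probability at least
$k/n-\eps$. It \emph{realizes \PS} if its honest output induces the bistochastic matrix
of \PS; the protocol may choose how that matrix is decomposed into assignments.

\begin{theorem}[Impossibility for Composite $n$]\label{th:composite}
For every composite $n$ there is a preference profile with the following property. If an
$r$-round protocol is ordinally efficient on this profile and has error $\eps$ against
fail-stop adversaries controlling up to $n-1$ players, then $\eps\ge n^{-(r+5)}$.
\end{theorem}

The theorem makes no assumption of equal treatment or truthfulness. Its adversary only
simulates the honest code, so computational assumptions do not lower the bound.

\begin{theorem}[Perfect Uniform Dominance for Prime $n$]\label{th:prime}
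For every prime $n$ there is a finite $r(n)$ such that, assuming ideal commitments, an
$r(n)$-round protocol realizes \PS\ on every profile and achieves uniform dominance
(error $0$) against a Byzantine adversary controlling up to $n-1$ players.
\end{theorem}

Since \PS\ satisfies strong equal treatment, this keeps the three properties of
$\mathsf{OnlinePSVar}$ and adds ordinal efficiency. It is an existence result: we do not
bound $r(n)$ or the local computation by a polynomial. Together, the two theorems
determine when the efficiency in \cite[Theorem~1.3]{CWXX23} can be raised to ordinal
efficiency.

\begin{corollary}[Characterization]
Let $n\ge 2$ and assume ideal commitments. A bounded-round protocol that is ordinally
efficient on all profiles and achieves uniform dominance against $n-1$ corrupted players
exists if and only if $n$ is prime. This holds for both fail-stop and Byzantine
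adversaries.
\end{corollary}

Our last result shows that the dependence on $r$ in Theorem~\ref{th:composite} has the
right form.

\begin{theorem}[Exponentially Small Error]\label{th:approx}
For all $n\ge2$ and $t\ge1$, assuming ideal commitments, a $2t$-round protocol realizes
\PS\ and has error $2\exp(-t/(18n^4))$ against a Byzantine adversary controlling up to
$n-1$ players.
\end{theorem}

Thus, for fixed composite $n$, the optimal error of an ordinally efficient $r$-round
protocol against $n-1$ corruptions is $2^{-\Theta(r)}$.

\head{Paper Organization.} Sections~\ref{sec:prelim} and~\ref{sec:blocks} contain the
model and the standard subroutines. Theorems~\ref{th:composite}, \ref{th:prime}
and~\ref{th:approx} are proved in Sections~\ref{sec:impossible}, \ref{sec:prime}
and~\ref{sec:approx}, respectively. Section~\ref{sec:conclusion} lists open questions.

\subsection{Other Related Work}

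Game-theoretic fairness has been studied for coin tossing~\cite{CGLPS18,WAS22,ZW25},
leader election~\cite{CCWS21}, sampling~\cite{TSW24} and coalitional
games~\cite{CKX24}. For lotteries with several prizes, Kniep and
Wattenhofer~\cite{KW24} protect an honest player's rank with a network of duels of
depth $O(\log n)$. Followed by serial dictatorship, this also gives stability and uniform
dominance. Lindstr{\o}m, Chalkias and Phan~\cite{LCP26} bound the distribution of a
coalition's winnings. In these two works all players rank the prizes alike, so ordinal
efficiency is not at issue. Walsh~\cite{Wal23} replaces the random draw in \PS\ by a
modular arithmetic game. We know of no earlier result on combining ordinal efficiency
with uniform dominance against corrupted players.

Several of our tools are borrowed. The analysis of the outcome after an abort goes back
to Cleve~\cite{Cle86}. Our backward induction is in the spirit of the round lower bound
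of Gordon and Katz~\cite{GK09}. Revealing an outcome in small steps is the idea of
gradual release~\cite{LMR83,BG89}. Lemma~\ref{lem:convex} is a discrete form of the
Tietze--Nakajima principle that a closed, connected, locally convex set is convex.

\section{Preliminaries}\label{sec:prelim}

Let $\cN$ be the players and $\cM$ the items, with $|\cN|=|\cM|=n$. Each player declares
a strict preference order before the protocol starts. A \emph{top set} of player $i$ is
the set of its $k$ most preferred items, for some $k$. An \emph{assignment} is a
bijection $A:\cN\to\cM$, which we identify with its $0/1$ matrix. For a matrix $x$ and
$U\subseteq\cM$, write
\[
x(i,U)=\sum_{c\in U}x(i,c),\qquad \|x\|=\max_i\sum_c|x(i,c)|.
\]
We also write $a^+=\max\{a,0\}$.

\head{Communication and Adversarial Model.} We use the model of~\cite{CWXX23}. The
players have independent random tapes. In each round, a player broadcasts a message
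determined by its tape and the earlier messages. The output is an assignment determined
by the transcript. An $r$-round protocol ends within $r$ rounds whatever the players do.
The adversary knows the states of the corrupted players, and sees the honest messages of
a round before it acts in that round. An ideal commitment reveals nothing until it is
opened. Its content is fixed when it is made, independently of the unopened commitments
of honest players.

\begin{definition}[Ordinal Efficiency]
A bistochastic matrix $x$ is \emph{ordinally efficient} if no bistochastic $x'\ne x$
satisfies $x'(i,T)\ge x(i,T)$ for every player $i$ and every top set $T$ of $i$. A
protocol is ordinally efficient if the expectation of its honest output is.
\end{definition}

\begin{definition}[Uniform Dominance with Error]
A protocol has \emph{error} $\eps\ge0$ against a class of adversaries if, under every
strategy in the class (including no deviation), each honest player receives an item from
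each of its top sets $T$ with probability at least $|T|/n-\eps$. Error $0$ is
\emph{uniform dominance}.
\end{definition}

\head{Probabilistic Serial.} During the time interval $[0,1]$, each player consumes its
favorite unfinished item at unit rate. The \PS\ matrix $P$ records the amounts consumed.
It is rational and ordinally efficient~\cite{BM01}. If the last item of a top set $T$ of
$i$ is finished at time $\tau$, then $i$ consumes from $T$ exactly until $\tau$, and
total consumption by then is $n\tau$. Hence
\begin{equation}\label{eq:ps}
P(i,T)=\tau\ge |T|/n .
\end{equation}

We use Birkhoff's theorem (a rational bistochastic matrix is a rational convex
combination of assignments) and two further facts.

\begin{fact}[Acyclicity {\cite{BM01}}]\label{fact:acyclic}
Draw an arc from item $c$ to item $c'$ if some player $i$ prefers $c$ to $c'$ and has
$x(i,c')>0$. If $x$ is ordinally efficient, this digraph is acyclic.
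\end{fact}

\begin{fact}[Hoffman's Bound {\cite{Hof52}}]\label{fact:hoffman}
For every real matrix $G$ and every norm there is a positive integer $H$ with the
following property. If the polyhedron $\{z:Gz\ge b\}$ is nonempty and $x$ violates each
of its inequalities by at most $\xi$, then $x$ is within distance $H\xi$ of it.
\end{fact}

\section{Standard Building Blocks}\label{sec:blocks}

\head{Duel.} Two players commit to uniform elements of $\Z_D$ and open them, and the sum
determines the winner~\cite{Blu83}. A player who fails to open loses; if both fail, a
default player wins. For any prescribed rational winning probabilities, an honest player
wins with at least its prescribed probability.

\head{Joint Toss.} In a sequence of joint tosses, all players are initially
\emph{active}. In each toss, the active players commit to uniform elements of $\Z_D$ in
one round and open them in the next. The \emph{ideal value} of the toss is the sum of the
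committed elements, counting a missing or invalid one as $0$. If everyone opens, the toss
returns this value. Otherwise the toss \emph{fails}, and the players who did not open
become inactive. If some player is honest, then each ideal value is uniform conditioned
on the past, and at most $n-1$ tosses fail.

The next lemma is a version of the majority protocol for coin tossing~\cite{Cle86}.

\begin{lemma}[Approximate Sampling]\label{lem:sample}
For every rational bistochastic $x$ and every $\eta>0$ there is a bounded-round protocol
whose honest output has expectation $x$, with the following properties against a
Byzantine adversary. Player $i$ never receives an item $c$ with $x(i,c)=0$. If $i$ is
honest, it receives an item from any given set $U$ with probability at least
$x(i,U)-\eta$.
\end{lemma}

\begin{proof}
Write $x$ as a combination of $s$ assignments whose positive weights have common
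denominator $D$. List the pairs $(\beta,v)\in\{0,1\}^\ell\times\Z_D$ in nondecreasing
order of their \emph{level}, the number of ones in $\beta$. Cut the list into $s$
consecutive parts with sizes proportional to the weights. The players generate $\beta$
and $v$ by $\ell+1$ joint tosses, recording $0$ for a failed toss, and output the
assignment of the resulting part.

The ideal values form a uniform pair, whose level differs from the actual level by at
most $n-1$. The two pairs can lie in different parts only if the ideal level is within
$n-1$ of the level of the last pair of some part. Each level has probability at most
$1/\sqrt\ell$, so this event has probability at most $2sn/\sqrt{\ell}$. For large $\ell$
this is at most $\eta$.
\end{proof}

\section{Impossibility Result for Composite $n$}\label{sec:impossible}

Write $n=dq$ with $2\le d\le q$.

\begin{example}[Rows and Columns]\label{ex:grid}
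The players are the pairs $(a,b)\in\Z_q\times\Z_q$ with $b-a\in\{0,\dots,d-1\}$. We call
$a$ the \emph{row} and $b$ the \emph{column} of the player. Each row and each column
contains $d$ players. There is one \emph{good} item $g_a$ for each row, and a set $B_b$
of $d-1$ \emph{bad} items for each column. Player $(a,b)$ ranks the items as
\[
g_a\ \succ\ \text{other good items}\ \succ\ B_b\ \succ\ \text{other bad items},
\]
in any fixed order within each class.
\end{example}

For $n=4$, this is obtained from \cite[Example~4.2]{CWXX23} by moving the same two items
to the top of every list.

A player \emph{wins} if it receives a good item, so there are always exactly $q$ winners.
A \emph{transversal} is a set of players with exactly one member in each row and in each
column. A player is determined by its row and column, so two transversals cannot differ
by the replacement of one member. Therefore
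\begin{equation}\label{eq:far}
|X\cup X'|\ge q+2\quad\text{for distinct transversals } X,X'.
\end{equation}

Fix an $r$-round protocol that is ordinally efficient on this profile and has error
$\eps$. Let $W$ be the set of winners in the honest execution. The good items form a top
set of every player, so an honest player wins with probability at least $1/d-\eps$ under
any attack. Since $|W|=q$, we also have
\begin{equation}\label{eq:share}
1/d-\eps\ \le\ \Pr[i\in W]\ \le\ 1/d+(n-1)\eps\qquad\text{for every } i.
\end{equation}

\begin{lemma}[Winners Form a Transversal]\label{lem:transversal}
$\Pr[W\text{ is not a transversal}]\le n^2\eps$.
\end{lemma}

\begin{proof}
For $a\ne a'$, let $f(a,a')$ be the expected number of players in row $a$ who receive
$g_{a'}$. By Fact~\ref{fact:acyclic}, $f$ is an acyclic flow on the rows. Its net inflow
at $a$ is $1$ minus the expected number of winners in row $a$, which is at most $d\eps$
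by~\eqref{eq:share}. So $f$ decomposes into paths of total weight at most
$qd\eps=n\eps$, each with fewer than $q$ arcs. Thus $\sum f\le qn\eps$.

For $b\ne b'$, let $f'(b,b')$ be the expected number of players in column $b$ who receive
an item of $B_{b'}$. This flow is also acyclic. Indeed, given a cycle $b_1,b_2,\dots$,
choose $c_t\in B_{b_t}$ that some player in column $b_{t-1}$ receives with positive
probability. That player prefers $c_{t-1}$ to $c_t$, so these items contradict
Fact~\ref{fact:acyclic}. The net outflow at $b$ is the expected number of non-winners in
column $b$ minus $d-1$, which is at most $d\eps$. As before, $\sum f'\le qn\eps$.

Hence, except with probability $2qn\eps\le n^2\eps$, every player $(a,b)$ receives $g_a$
or an item of $B_b$. In that case each row has one winner and each column has $d-1$
non-winners.
\end{proof}

\subsection{Predicting the Winners without One Player}

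For $j\in\cN$ and $1\le t\le r+1$, let $W_{j,t}$ be the set of winners when $j$ is silent
from round $t$ on and nobody else deviates. All these executions use the same tapes, and
$W_{j,r+1}=W$. The set $W_{j,t}$ can be computed from the other players' tapes and the
messages of $j$ before round $t$. Commitments that $j$ has not opened by then are never
opened, so their contents are not needed.

If a transversal $X$ satisfies $X\subseteq W_{j,t}\cup\{j\}$, then it is unique
by~\eqref{eq:far}, and it can be found among at most $q+1$ candidates. Let
$\widehat W_{j,t}$ be this transversal, or $\emptyset$ if there is none. Define
\[
e_t=\max_{j}\Pr[\widehat W_{j,t}\ne W].
\]

\begin{lemma}[One Round Backwards]\label{lem:back}
We have $e_{r+1}\le n^2\eps$, and $e_t\le(n-1)e_{t+1}+2n^2\eps$ for $1\le t\le r$.
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:transversal}. For the second, fix players $i\ne j$ and
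let $F$ be the event $i\in\widehat W_{i,t+1}$. Consider the adversary that corrupts
everyone except $i$. In round $t$ it waits for the message of $i$, which allows it to
compute $\widehat W_{i,t+1}$. If $F$ holds, it makes $j$ abort in round $t$. It does not
deviate in any other way.

Under this attack, $i$ wins with probability
\[
\Pr[F,\ i\in W_{j,t}]+\Pr[\neg F,\ i\in W]\ \ge\ 1/d-\eps\ \ge\ \Pr[i\in W]-n\eps .
\]
Rearranging gives
$\Pr[F,\ i\in W\setminus W_{j,t}]\le\Pr[F,\ i\in W_{j,t}\setminus W]+n\eps$. Therefore
\[
\Pr[i\in W\setminus W_{j,t}]\ \le\ \Pr[\neg F,\ i\in W]+\Pr[F,\ i\notin W]+n\eps
\ \le\ e_{t+1}+n\eps,
\]
because the two events in the middle are disjoint and each implies
$\widehat W_{i,t+1}\ne W$.

If $W$ is a transversal and no $i\ne j$ lies in $W\setminus W_{j,t}$, then
$\widehat W_{j,t}=W$. A union bound gives $e_t\le n^2\eps+(n-1)(e_{t+1}+n\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:composite}]
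We may assume $\eps\le1/n$. By Lemma~\ref{lem:back} and backward induction,
$e_t\le n^{r+1-t}\cdot 2n^2\eps$. In particular, $e_1\le2n^{r+2}\eps$.

The set $\widehat W_{j,1}$ does not depend on the tape of $j$. So replacing that tape by
an independent copy changes $W$ with probability at most $2e_1$. Replacing the tapes one
at a time, we obtain an independent copy $W'$ of $W$ with
\[
\Pr[W\ne W']\le 2ne_1\le4n^{r+3}\eps .
\]
On the other hand, for any set $X$ of $q$ players, a player outside $X$ wins with
probability at least $1/d-\eps\ge1/n$. Hence $\Pr[W\ne W']\ge1/n$, and
$\eps\ge1/(4n^{r+4})\ge n^{-(r+5)}$.
\end{proof}

\section{Achieving Perfect Uniform Dominance for Prime $n$}\label{sec:prime}

Fix a prime $n$ and a profile, and let $P$ be its \PS\ matrix. There are finitely many
profiles, so it suffices to give a bounded-round protocol for each one.

\head{Protocol Design Intuition.} Let $Q$ be the polytope of bistochastic matrices that
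vanish wherever $P$ does. Its vertices are the assignments it contains, and $P$ lies in
its relative interior. The protocol will move a public matrix from $P$ to a vertex of $Q$
by a martingale. We construct it backwards, by enlarging the set of \emph{safe} matrices
from which the players know how to finish. Duels make a connected graph of segments safe.
We then build a safe path near this graph on which every player has a share to forfeit.
Finally, we fill in the convex hull of that path.

\subsection{Tight Sets and the Shared Item}

Call $S\subseteq\cM$ \emph{tight} if $0<|S|<n$ and \PS\ finishes every item of $S$ by time
$|S|/n$. Total consumption at that time is $|S|$, so nothing outside $S$ has been touched.
It follows that $P(i,S)=|S|/n$ for every $i$, and that the tight sets form a chain.
Equality holds in~\eqref{eq:ps} only if $T$ is tight or $T=\cM$. So we can fix a rational
$\gamma>0$ such that
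\begin{equation}\label{eq:slack}
P(i,T)\ge|T|/n+\gamma\quad\text{for every player $i$ and non-tight top set $T\neq\cM$ of $i$}.
\end{equation}

\begin{definition}[Safe Matrix]
A protocol \emph{guarantees} a matrix $x$ to player $i$ if, whenever $i$ is honest and
against every Byzantine adversary,
\begin{itemize}
\item $i$ receives an item from each tight set $S$ with probability at least $x(i,S)$, and
\item $i$ receives an item from each of its top sets $T$ with probability at least
$x(i,T)-\gamma$.
\end{itemize}
A rational matrix $x\in Q$ is \emph{safe} if some bounded-round protocol guarantees $x$ to
every player and has an honest output with expectation $x$.
\end{definition}

By~\eqref{eq:slack}, Theorem~\ref{th:prime} follows once we show that $P$ is safe. If there
is no tight set, this is Lemma~\ref{lem:sample} with $\eta=\gamma$. From now on, assume that
a tight set exists, and let $S_1$ be the smallest one. The next lemma is the only place
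where primality is used.

\begin{lemma}[Shared Item]\label{lem:shared}
There is an item $c^*\in S_1$ with $P(i,c^*)>0$ for every player $i$.
\end{lemma}

\begin{proof}
Suppose that each item of $S_1$ has fewer than $n$ consumers. An item whose $k$ consumers
start at times $s_1,\dots,s_k$ is finished at time $(1+s_1+\dots+s_k)/k$. For an item of
$S_1$, each $s_u$ is either $0$ or the finishing time of an earlier item of $S_1$. Since
$k<n$ and $n$ is prime, induction shows that all finishing times in $S_1$ have denominators
coprime to $n$. But the last of these times is $|S_1|/n$, with $0<|S_1|<n$.
\end{proof}

In the \emph{swap graph}, two vertices of $Q$ are adjacent if one is obtained from the other
by exchanging the items of two players, one of whom holds $c^*$.

\begin{lemma}[Connectivity]\label{lem:connected}
The swap graph is connected.
\end{lemma}

\begin{proof}
Let $A$ be a vertex, and let $p_0$ be the holder of $c^*$ in $A$. Draw an arc from $i$ to
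$i'$ if $P(i,A(i'))>0$. Let $U$ be the set of players reachable from $p_0$, including $p_0$.
In \PS, the players of $U$ consume only the $|U|$ items of $A(U)$, so they consume these
items entirely. One of the items is $c^*$, which everybody consumes. Hence $U=\cN$.

Any other vertex differs from $A$ by disjoint cyclic exchanges, and performing some of them
also gives a vertex. So it suffices to reach a vertex $A'$ that differs from $A$ by one
cycle $v_0,\dots,v_{\ell-1}$, where $A'(v_t)=A(v_{t+1\bmod\ell})$. Take a shortest directed
path $p_0,\dots,p_s$ from $p_0$ to the cycle, and label the cycle so that $v_0=p_s$. Pass
$c^*$ along
\[
p_0,\dots,p_s,\ v_1,\dots,v_{\ell-1},
\]
where each player who hands over $c^*$ takes the item of the recipient. If $s=0$, the result
is $A'$. Otherwise, continue passing $c^*$ to $p_{s-1},\dots,p_0$. Then $v_{\ell-1}$ obtains
$A(v_0)$, each of $p_0,\dots,p_{s-1}$ recovers its original item, and the result is again
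$A'$. Throughout, each player holds $c^*$, its item in $A$, or the item in $A$ of an
out-neighbor. So every intermediate assignment lies in $Q$.
\end{proof}

\begin{lemma}[Edges Are Safe]\label{lem:edge}
If $A$ and $A'$ are adjacent, then every rational point of the segment $[A,A']$ is safe.
\end{lemma}

\begin{proof}
Both of the exchanging players consume both of the exchanged items in \PS. A player consumes
items in order of preference and leaves an item only when it is finished. So one of the two
items is finished first, and both players prefer it. Any tight set containing the later item
also contains the earlier one. The two players can therefore duel for the earlier item, with
the probabilities given by the point. All other players keep their items.
\end{proof}

\subsection{Combining Two Safe Matrices}

We first describe what happens after a player is caught deviating. The output need not be
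efficient in that case, so it may lie outside $Q$. Let $H$ be the constant of
Fact~\ref{fact:hoffman}, for the norm $\|\cdot\|$ and the system saying that $z$ is
bistochastic and $z(i,S)\ge b_i(S)$ for all players $i$ and tight sets $S$. It does not
depend on the numbers $b_i(S)$. Set
\[
\delta=\frac{\gamma}{2H+2}.
\]

\begin{lemma}[Fallback]\label{lem:fallback}
Let $x\in Q$ be rational. For each player $i$ and tight set $S$, let $a_i(S)\in[0,1]$ be a
rational number, nondecreasing in $S$, such that
\[
a_i(S)\le x(i,S)+\delta\qquad\text{and}\qquad\sum_i a_i(S)<|S| .
\]
Then there is a bounded-round protocol in which, against every Byzantine adversary, an honest
player $i$ receives an item from each tight set $S$ with probability at least $a_i(S)$, and
from any set $U$ with probability at least $x(i,U)-(2H+1)\delta$.
\end{lemma}

\begin{proof}
Choose a rational $\eta\in(0,\delta]$ so small that the numbers
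$b_i(S)=\min\{1,a_i(S)+\eta\}$ satisfy $\sum_ib_i(S)\le|S|$ for every tight $S$. Put
$b_i(\cM)=1$.

Some bistochastic $z$ satisfies $z(i,S)\ge b_i(S)$ for all $i$ and $S$. To see this, go
through the tight sets in increasing order, ending with $\cM$. At stage $S$, raise the total
holding of each player $i$ to $b_i(S)$, using what is left of the items in $S$. Enough is
left because $\sum_ib_i(S)\le|S|$.

The matrix $x$ violates these inequalities by at most $2\delta$. By Fact~\ref{fact:hoffman},
we can choose $z$ with $\|z-x\|\le2H\delta$. All the constraints are polyhedral with rational
data, so we can also take $z$ rational. Apply Lemma~\ref{lem:sample} to $z$ and $\eta$. If
$b_i(S)=1$, then $i$ receives an item of $S$ with certainty. Otherwise it does so with
probability at least $b_i(S)-\eta=a_i(S)$. The last claim follows from
$z(i,U)-\eta\ge x(i,U)-(2H+1)\delta$.
\end{proof}

To choose between two matrices, the players will open their commitments in a prescribed order.
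A player who refuses to open must forfeit enough to compensate those who opened before it.

\begin{definition}[Admissible Move]
For $y,w\in Q$, write $y\to w$ if $\|y-w\|<\delta$ and there is a list $j_1,\dots,j_s$ of
distinct players, containing every player whose rows in $y$ and $w$ differ, such that
\begin{equation}\label{eq:move}
\sum_{u<t}\bigl(w(j_u,S)-y(j_u,S)\bigr)^+<y(j_t,S)
\qquad\text{for all $2\le t\le s$ and all tight $S$.}
\end{equation}
\end{definition}

\begin{lemma}[Segments]\label{lem:segment}
If $y$ and $w$ are safe and $y\to w$, then every rational point of $[y,w]$ is safe.
\end{lemma}

\begin{proof}
Since~\eqref{eq:move} is strict, there is a rational $\alpha_0\in(0,1)$ such that, for all
$t\ge2$ and all tight $S$,
\begin{equation}\label{eq:move2}
\sum_{u<t}\Bigl[\bigl(w(j_u,S)-y(j_u,S)\bigr)^+
+\alpha_0\bigl(y(j_u,S)-w(j_u,S)\bigr)^+\Bigr]<(1-\alpha_0)\,y(j_t,S).
\end{equation}
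Fix a rational $\alpha\in(0,\alpha_0]$ and let $x=(1-\alpha)y+\alpha w$. We first show that $x$
is safe.

\emph{Fallback protocols.} For $t\ge2$, define
\[
a_i(S)=\begin{cases}
\max\{y(i,S),w(i,S)\}& i\in\{j_1,\dots,j_{t-1}\},\\
0& i=j_t,\\
x(i,S)&\text{otherwise.}
\end{cases}
\]
For real numbers $Y,W$ we have
$\max\{Y,W\}-((1-\alpha)Y+\alpha W)=(1-\alpha)(W-Y)^++\alpha(Y-W)^+$. Also,
$x(j_t,S)\ge(1-\alpha_0)y(j_t,S)$. So~\eqref{eq:move2} gives
$\sum_ia_i(S)<\sum_ix(i,S)=|S|$. The other hypotheses of Lemma~\ref{lem:fallback} hold because
$y$ and $w$ are within $\delta$ of $x$. Let $\Phi_t$ be the protocol it provides. Since
$(2H+2)\delta=\gamma$, the protocol $\Phi_t$ guarantees $x$ to every player other than $j_t$,
and guarantees both $y$ and $w$ to each of $j_1,\dots,j_{t-1}$.

\emph{The protocol for $x$.} Let $D$ be the denominator of $\alpha$.
\begin{enumerate}
\item \emph{Commit Step.} Each listed player commits to a uniform element of $\Z_D$. A missing
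or invalid commitment is treated as a commitment to $0$ that will not be opened.
\item \emph{Open Step.} The players open one at a time, in the order $j_1,\dots,j_s$. If $j_1$
fails to open, its element is replaced by $0$. If $j_t$ fails to open for some $t\ge2$, the
opening stops and all players run $\Phi_t$.
\item \emph{Continuation Step.} If no fallback was called, all players run the protocol for $w$
when the sum lies in $\{0,\dots,\alpha D-1\}$, and the protocol for $y$ otherwise.
\end{enumerate}
Each subprotocol uses fresh randomness, so its guarantees hold conditioned on any history. The
number of rounds is bounded, and the honest output has expectation $x$.

\emph{Security.} Let $i$ be honest. If $i$ is not listed, its rows in $x$, $y$ and $w$ coincide,
so every continuation guarantees $x$ to it. Suppose $i=j_t$, and condition on the adversary's
view up to the turn of $i$. If some $\Phi_u$ with $u<t$ has been called, it guarantees $x$ to
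$i$. Otherwise, the elements of all other listed players are now fixed, and the element of $i$
is still uniform. So the sum selects $w$ with probability exactly $\alpha$. Either the selected
protocol is run, or some $\Phi_u$ with $u>t$ is run. In both cases $i$ is guaranteed the selected
matrix. The guarantees are affine in the matrix, so $i$ is guaranteed $x$. Thus $x$ is safe.

\emph{Iteration.} Replacing $y$ by $x$ multiplies the left side of~\eqref{eq:move2} by
$1-\alpha$, and the right side by at least $1-\alpha$. So the argument can be repeated with the
same list and the same $\alpha_0$. Every rational point strictly between $y$ and $w$ is reached
after finitely many repetitions.
\end{proof}

\subsection{Reaching the \PS\ Matrix}

For $y\in Q$, let $Z(y)=\{i:y(i,S_1)>0\}$. These players have a positive share of every tight
set. A \emph{safe path} is a polygonal path with rational corners, all of whose rational points
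are safe.

\begin{lemma}[Moves towards a Nearby Point]\label{lem:local}
For every $w\in Q$ there is $\rho(w)>0$ with the following property. Suppose $y\in Q$ satisfies
$\|y-w\|<\rho(w)$, and the rows of $y$ and $w$ agree outside $Z(y)$. Then $y\to w'$ for every
$w'\in Q$ that is sufficiently close to $w$ and differs from $w$ in at most one row outside
$Z(y)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the smallest positive value of $w(i,S)$ over players $i$ and tight sets $S$, and put
$\rho=\rho(w)=\min\{\delta,\mu/(n+1)\}$. List the exceptional player first, if there is one. Then
list $Z(y)$ in nonincreasing order of the number of tight sets $S$ with $w(i,S)=0$.

We check~\eqref{eq:move} for $w$ itself. The exceptional player contributes $0$ to every sum. Let
$j_t\in Z(y)$. If $w(j_t,S)=0$, then $w(i,S)=0$ for all earlier $i\in Z(y)$, because the tight
sets form a chain. The sum is then $0<y(j_t,S)$. If $w(j_t,S)>0$, the sum is less than
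$n\rho\le\mu-\rho<y(j_t,S)$. All the inequalities are strict, so they also hold for $w'$ close to
$w$.
\end{proof}

\begin{lemma}[Following an Edge]\label{lem:follow}
Let $A,A'$ be adjacent, and let $p'$ hold $c^*$ in $A'$. Let $y$ be safe, with
$\|y-A\|<\rho(A)$, and suppose the rows of $y$ and $A$ agree outside $Z(y)$. Put
$Z=Z(y)\cup\{p'\}$. Then there are safe paths from $y$ that end arbitrarily close to $A'$, in
which every corner $y'$ after the first has $Z(y')=Z$ and agrees with $A'$ outside $Z$.
\end{lemma}

\begin{proof}
The holder of $c^*$ in $A$ belongs to $Z(y)$; otherwise its row in $y$ would equal its row in $A$,
which gives it all of $c^*\in S_1$. So $y$ and all points of $[A,A']$ have the same rows outside
$Z$. Let $\mathcal Y$ be the set of endpoints of safe paths from $y$ that have at least one segment
and satisfy the stated condition on corners. Let $I$ be the set of points of $[A,A']$ in the closure
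of $\mathcal Y$. The set $I$ is closed.

\emph{$I$ is nonempty.} Apply Lemma~\ref{lem:local} with $w=A$. Only the row of $p'$ can be
exceptional, so $y\to w'$ for a rational $w'\ne A$ on $[A,A']$ close to $A$. By
Lemmas~\ref{lem:edge} and~\ref{lem:segment}, the rational points of $[y,w']$ are safe. Since
$w'(p',c^*)>0$, those strictly between $y$ and $w'$ lie in $\mathcal Y$. Hence $w'\in I$.

\emph{$I$ is open in $[A,A']$.} Given $w\in I$, choose $y'\in\mathcal Y$ with $\|y'-w\|<\rho(w)$. By
Lemma~\ref{lem:local}, $y'\to w'$ for all $w'$ in a neighborhood of $w$ in $[A,A']$. If such a $w'$
is rational, then the rational points of $[y',w')$ are safe and lie in $\mathcal Y$, so $w'\in I$.
As $I$ is closed, it contains the whole neighborhood.

The segment is connected, so $I=[A,A']$. In particular $A'\in I$.
\end{proof}

\begin{lemma}[Filling the Convex Hull]\label{lem:convex}
Suppose every corner $y$ of a safe path has $Z(y)=\cN$, and let $K$ be the convex hull of the path.
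Then every rational point in the relative interior of $K$ is safe.
\end{lemma}

\begin{proof}
There is $\mu>0$ with $y(i,S_1)\ge\mu$ for all $y\in K$ and all $i$. Fix
$0<\beta<\min\{\delta,\mu/n\}$. If $y,w\in K$ and $\|y-w\|\le\beta$, then~\eqref{eq:move} holds for
any ordering of the players. By Lemma~\ref{lem:segment}, if such $y$ and $w$ are safe, then so is
every rational point between them.

A \emph{chain} is a finite sequence of safe points of $K$ with consecutive distances at most
$\beta/2$. Let $R$ be the set of points joined by a chain to the first corner. It contains all the
corners. We claim that $R$ is dense in $K$.

Any two points of $R$ are joined by a chain $y_0,\dots,y_\ell$. By repeating a point, we may assume
that $\ell$ is even. Keep the endpoints fixed, and simultaneously replace each other $y_u$ by
$(y_{u-1}+y_{u+1})/2$. The new points are safe because $\|y_{u-1}-y_{u+1}\|\le\beta$. Each new
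consecutive difference is an average of two old ones. So we obtain another chain, and its points lie
in $R$.

After $t$ repetitions, the middle point is the expectation of $y_{\xi}$, where $\xi$ is the position
at time $t$ of a simple random walk started at $\ell/2$ and absorbed at $0$ and $\ell$. It therefore
converges to $(y_0+y_\ell)/2$. So the closure of $R$ is closed under midpoints, and hence convex. It
contains the corners, so it equals $K$.

Now let $x$ be a rational point in the relative interior of $K$. By density, $x$ lies in a simplex of
diameter at most $\beta$ with vertices in $R$. Its barycentric coordinates are rational, so $x$ is
obtained from these vertices by finitely many rational combinations of two points. Each such
combination preserves safety.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prime}]
By Lemma~\ref{lem:connected}, the swap graph has a closed walk that visits every vertex of $Q$.
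Traverse it twice. Start at $y$ equal to its first vertex, which is safe because it is a fixed
assignment. Apply Lemma~\ref{lem:follow} to each edge in turn, ending each time within $\eta$ of the
new vertex, where $0<\eta<\min_A\rho(A)$. The conclusion of each application supplies the hypothesis
of the next.

The set $Z(y)$ never shrinks, and it gains every player who holds $c^*$ along the walk. By
Lemma~\ref{lem:shared} and Birkhoff's theorem, each player holds $c^*$ in some vertex. So $Z(y)=\cN$
after the first traversal.

The second traversal thus gives a safe path in $Q$ to which Lemma~\ref{lem:convex} applies, and which
passes within $\eta$ of every vertex of $Q$. Since $P$ is in the relative interior of $Q$, for small
enough $\eta$ it is also in the relative interior of the convex hull of this path. Hence $P$ is safe.
\end{proof}

\section{Achieving Exponentially Small Error for Every $n$}\label{sec:approx}

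\head{Protocol Design Intuition.} The players hold a tentative assignment $A$ and a \emph{level}
$h\ge0$ that measures how firmly they are bound to it. The level performs a random walk with a slight
upward drift, and $A$ is drawn again whenever the level returns to $0$. One step changes a player's
prospects by no more than it gains from the removal of an opponent.

\head{The Protocol.} Let $\lambda=n^2/(n^2+1)$, and fix a rational decomposition of the \PS\ matrix $P$
into assignments. Start with $h=0$ and an arbitrary $A$. Let $m$ denote the current number of active
players. Perform the following step $t$ times, each time with one joint toss, and then output $A$.
\begin{enumerate}
\item If $h=0$, draw a new $A$ and set $h=1$. When $m=n$, draw $A$ from the decomposition of $P$. When
$m<n$, let the active players pick their favorite remaining items in a uniformly random order, followed
by the inactive players in a fixed order.
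\item If instead $h\ge1$, increase $h$ by $1$ with probability $1/(1+\lambda)$, and decrease it by $1$
otherwise.
\item If the toss fails, leave $A$ and $h$ unchanged. The players who did not open become inactive.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
The protocol takes $2t$ rounds. In the honest execution, the sequence of levels is independent of the
assignments drawn, so the output has expectation $P$.

Fix an honest player $i$ and one of its top sets $T$, of size $k<n$. Define
\[
u=\lambda^h,\qquad \chi=\mathbf 1[A(i)\in T],\qquad \kappa=\frac kn+\frac{n-m}{n^2},\qquad
\Psi=(1-u)\chi+u\kappa .
\]
Initially $\Psi=k/n$. We have $\kappa\le1$, and $\kappa\le k/m$ because
$k/m-k/n=k(n-m)/(mn)\ge(n-m)/n^2$. So a newly drawn $A$ has $\E[\chi]\ge\min\{1,k/m\}\ge\kappa$; for
$m=n$ this is~\eqref{eq:ps}.

Consider the \emph{ideal step}, which uses the ideal value of the toss and leaves $m$ unchanged. At
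$h=0$, it does not decrease $\Psi$ in expectation, and it increases $\Psi$ by at most
$1-\lambda\le u/n^2$. At $h\ge1$, it preserves the expectation of $u$, and hence of $\Psi$, and it
increases $\Psi$ by at most $u(1/\lambda-1)=u/n^2$. A failed toss decreases $m$, so it increases $\Psi$
by at least $u/n^2$. The actual value of $\Psi$ after a step is therefore never below the ideal one, and
$\Psi$ is a submartingale. Since $\chi\ge\Psi-u$, at the end we have
\[
\Pr[A(i)\in T]\ \ge\ k/n-\E[u].
\]

To bound $\E[u]$, let $Y=\lambda^{(h+n-m)/2}$ and $\theta=2\sqrt\lambda/(1+\lambda)$. Initially $Y=1$. An
ideal step multiplies $Y$ by $\sqrt\lambda$ or $1/\sqrt\lambda$. The expected factor is $\theta$ when
$h\ge1$, and $\sqrt\lambda\le\theta$ when $h=0$. A failed toss multiplies $Y$ by at most $\sqrt\lambda$,
which is no more than the ideal factor. Hence $\E[Y]\le\theta^t$ at the end. Finally,
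$u\le\lambda^{h/2}\le\lambda^{-n/2}Y\le2Y$ and $\theta^2=1-(2n^2+1)^{-2}$, so
\[
\E[u]\le2\theta^t\le2\exp\bigl(-t/(18n^4)\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With ideal commitments and up to $n-1$ corrupted players, a bounded-round protocol can combine ordinal
efficiency with uniform dominance exactly when $n$ is prime. For each fixed composite $n$, the
unavoidable error is exponentially small in the number of rounds. Two quantitative questions remain.
\begin{itemize}
\item For prime $n$, can \PS\ be realized with perfect uniform dominance in a number of rounds
polynomial in $n$?
\item For composite $n$, how does the exponent of the optimal error depend on $n$? Our bounds place the
rate per round between $\Omega(n^{-4})$ and $O(\log n)$.
\end{itemize}

\end{document}
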